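# The sign and size of the finite-sample bias of the spectral signal detection threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral signal detection threshold is the limit of the largest noise eigenvalue as the data matrix grows. When Leeb evaluated it for a separable variance profile, he observed that the simulated top eigenvalue fell short of the threshold on average at every size he tried. We ask whether this must happen, and by how much.

For real Gaussian noise, we prove that the bias is positive at every size at which the largest row and column variances each occur at least five times. We then show that it is comparable, with universal constants, to an explicit number δ read off from the master equations. The multiplicity condition can be dropped when a dimension-free parameter is small. For every separable profile, the top singular value has exponential tails at the relative scale δ, with no regularity assumptions and no logarithmic factors.

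## 1 Introduction

A common way to detect signal in a data matrix is to compare its top eigenvalues with the spectral signal detection threshold (SSDT) $\lambda^*$, the right edge of the limiting noise spectrum. The threshold describes an infinite matrix, but it is applied to a finite one.

For white noise the discrepancy is well understood. Let $N$ be a $k\times l$ matrix of independent Gaussians with mean zero and variance $1/l$, and let $\hat\lambda=\|N\|^2$. Then $\lambda^*=(1+\sqrt{k/l})^2$, and Gaussian comparison gives $\mathbb E\|N\|\le\sqrt{\lambda^*}$ for all $k$ and $l$ [6]. The relative fluctuations of $\hat\lambda$ follow the Tracy–Widom law [10] at the scale
$$\frac{(k^{-1/2}+l^{-1/2})^{1/3}}{\sqrt k+\sqrt l}.\tag{1}$$

Leeb [12] gave a fast algorithm for $\lambda^*$ when the noise has a separable variance profile. In his Section 5.3 he compared $\lambda^*$ with simulations for one such profile. The bias $1-\mathbb E\hat\lambda/\lambda^*$ was positive at every size, and the error decayed roughly like $k^{-2/3}$.

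### 1.1 This paper's contributions

We prove both observations, non-asymptotically and uniformly in the profile.

Theorem 1 gives an explicit positive lower bound on the bias under a multiplicity condition, which holds at every size in Leeb's experiment. Theorem 2 shows that $\hat\lambda/\lambda^*$ concentrates about $1$ at an explicit scale $\delta$, for all sizes and all separable profiles. Theorem 3 shows that the bias is itself of order $\delta$.

The scale $\delta$ equals (1) for white noise. It is of order $k^{-1/2}$ when one large variance creates an outlier in otherwise white noise with $k\asymp l$. The same formula covers all intermediate cases.

Gaussian comparison alone loses a bias of this size. We recover it by applying the comparison on only half of the sphere, which is possible because a quadratic form is even, and to only a small part of the noise.

### 1.2 Relation to prior work

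For separable profiles with a regular edge, Yang [17] proved rigidity at the scale $k^{-2/3+\varepsilon}$, and Ding and Yang [7] proved a Tracy–Widom limit. That law has negative mean, which suggests a positive bias for large $k$. These results are asymptotic and depend on the regularity of the edge.

Among non-asymptotic results, intrinsic freeness [1, 2] locates the norm near $\sqrt{\lambda^*}$, with an error that contains logarithms of the dimension and exceeds the Tracy–Widom scale. Han [9] obtained dimension-free first-order results for one-sided covariance by Gaussian comparison. Collins and Yamagishi [4] used comparison to bound matrix-valued GUE sums by their free edge plus an error term. Neither determines the sign of the bias considered here.

Brailovskaya and van Handel [3] proved upper tail bounds at the Tracy–Widom scale, but about a center that generally exceeds $\sqrt{\lambda^*}$. They show that their bound cannot be recentered at $\sqrt{\lambda^*}$, and they raise the problem of when and how much a nonhomogeneous matrix superconcentrates. Theorems 2 and 3 address the deviation from $\sqrt{\lambda^*}$ for variance matrices of rank one.

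We borrow three tools: the Chevet–Gordon comparison process [6, 8], random characteristics [16], and a potential modeled on Lehner's edge formula [13]. Related potentials appear in matrix discrepancy [11].

### 1.3 Outline

Section 2 states the problems and results and collects Gaussian tools. Section 3 contains the main estimates, and Section 4 deduces the theorems. Section 5 compares them with Leeb's data.

## 2 Preliminaries

### 2.1 Setting and problem formulation

Let $N=l^{-1/2}A^{1/2}ZB^{1/2}$, where $Z$ is a real $k\times l$ standard Gaussian matrix and $A,B$ are positive definite. By invariance we take $A$ and $B$ diagonal, with entries $a_1\ge\dots\ge a_k$ and $b_1\ge\dots\ge b_l$. Let $\lambda^*$ be the SSDT for these two eigenvalue distributions and $\gamma=k/l$. Put $\hat\lambda=\|N\|^2$ and
$$\operatorname{bias}=1-\mathbb E\hat\lambda/\lambda^*.$$

**Problem 1.** Determine the sign of the bias for finite $k$ and $l$.

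**Problem 2.** Determine the sizes of the bias and of $|\hat\lambda/\lambda^*-1|$, uniformly in $k,l,A,B$.

Define
$$G(e)=\frac1l\sum_j\frac{b_j}{1+\gamma b_je},\qquad F(\lambda,e)=e-\frac1k\sum_i\frac{a_i}{a_iG(e)-\lambda}.$$
By [12, Section 4.1] (see also [5]), there is a unique $e^*$ with $1+\gamma b_1e^*>0$ and $a_1G(e^*)<\lambda^*$ such that $F=\partial_eF=0$ at $(\lambda^*,e^*)$. Let $\xi\in\mathbb R^k$ and $\eta\in\mathbb R^l$ be the positive Euclidean unit vectors with
$$\xi_i\propto\frac{a_i}{\lambda^*-a_iG(e^*)},\qquad \eta_j\propto\frac{b_j}{1+\gamma b_je^*}.$$
Set
$$\alpha=\sum_i\xi_i,\quad\beta=\sum_j\eta_j,\quad\Omega=\alpha+\beta,\quad\sigma=\Big(\sum_i\xi_i^3+\sum_j\eta_j^3\Big)^{1/3},\quad\delta=\frac\sigma\Omega.$$
Leeb's algorithm computes $e^*$ along with $\lambda^*$, so $\delta$ costs only linear additional time.

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

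**Theorem 1.** *If $a_1$ and $b_1$ each have multiplicity at least five, then*
$$\operatorname{bias}\ge\frac{\max(\xi_1,\eta_1)}{11\,\Omega}>0.$$

**Theorem 2.** *For all $k,l,A,B$ and all $K>0$,*
$$\mathbb P\Big(\big|\sqrt{\hat\lambda/\lambda^*}-1\big|>K\delta\Big)\le Ce^{-cK}.$$
*In particular, $\mathbb E(\hat\lambda/\lambda^*-1)^2\le C\delta^2$.*

**Theorem 3.** *For all $k,l,A,B$,*
$$(c-C\sigma^2)\,\delta\le\operatorname{bias}\le C\delta.$$
*There is a universal $\sigma_0>0$ such that, if either $\sigma\le\sigma_0$ or the hypothesis of Theorem 1 holds, then*
$$c\,\delta\le\operatorname{bias}\le\mathbb E|\hat\lambda/\lambda^*-1|\le C\delta.$$

**Remark 1.** If $\gamma$ and the two eigenvalue distributions are fixed, then $\delta$ is exactly proportional to $k^{-2/3}$, and $\sigma$ to $k^{-1/6}$.

**Remark 2.** We do not determine the sign when $\sigma>\sigma_0$ and a top multiplicity is below five. We expect it to be positive there too. Section 4.2 proves that the bias is nonnegative for complex noise with no hypothesis at all.

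### 2.2 A normal form

**Lemma 1.** *We may assume that $1/a_i=1/\xi_i+\beta$, that $1/b_j=1/\eta_j+\alpha$, and that $\hat\lambda/\lambda^*=T^2$, where $T=\|A^{1/2}ZB^{1/2}\|$.*

*Proof.* Put $\xi_i'=a_i/(l\lambda^*-la_iG(e^*))$ and $\eta_j'=b_j/(1+\gamma b_je^*)$. Then $\sum\eta_j'=lG(e^*)$. The equation $F=0$ says $\sum\xi_i'=-\gamma e^*$, and $\partial_eF=0$ says $|\xi'||\eta'|=1$. Hence
$$l\lambda^*/a_i=(1/\xi_i+\beta)/|\xi'|,\qquad 1/b_j=|\xi'|(1/\eta_j+\alpha).$$
Rescale $A$ and $B$ accordingly. ∎

We use this normalization from now on. Since $\xi$ and $\eta$ are unit vectors,
$$\frac1\alpha\le\sum\xi_i^3\le\xi_1\le\sigma,\qquad\frac1\beta\le\sum\eta_j^3\le\eta_1\le\sigma,\qquad\sigma^3\le2\le\Omega.\tag{2}$$

Write vectors in $\mathbb R^{k+l}$ as $v=(x,y)$, with coordinate projections $\Pi_1,\Pi_2$. For a symmetric matrix $M$ with blocks $M_{ij}$, let $M^{\rm off}$ be its off-diagonal block part. Define
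$$\mathcal S(M)=(\operatorname{tr}M_{22})\Pi_1+(\operatorname{tr}M_{11})\Pi_2,\qquad H=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}.$$
Direct computation gives
$$\mathbb E\,HMH=\mathcal S(M)+M^{\rm off},\qquad\operatorname{Var}\operatorname{tr}(MH)\le2\|M\|_F^2,\tag{3}$$
and the second bound holds for nonsymmetric $M$ as well. With $R_0=\operatorname{diag}(\xi,\eta)$, Lemma 1 reads
$$D:=\operatorname{diag}(A^{-1},B^{-1})=R_0^{-1}+\mathcal S(R_0),\qquad T=\max_{v^TDv=1}v^THv.$$

### 2.3 Gaussian comparison

Realize $H$ as the value at time $1$ of a Brownian motion $H_\tau$ with filtration $\mathcal F_\tau$. Let $g\in\mathbb R^k$ and $h\in\mathbb R^l$ be standard Gaussian vectors, independent of each other and of this motion. For $0<s\le1$ put
$$\Gamma(v)=2|y|\,g\cdot x+2|x|\,h\cdot y,\qquad Y_s(v)=v^TH_{1-s}v+\sqrt s\,\Gamma(v),\qquad T_s=\max_{v^TDv=1}Y_s(v).$$
Given an odd, continuous, $\mathcal F_{1-s}$-measurable function $\ell$, let $T_s^+$ be the same maximum restricted to $\ell(v)\ge0$.

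**Lemma 2.** *For every $\mathcal F_{1-s}$-measurable compact set $\mathcal K$, continuous $f$, and real $t$,*
$$\mathbb P\big(\max_{\mathcal K}[f(v)+v^THv]\ge t\big)\le2\,\mathbb P\big(\max_{\mathcal K}[f+Y_s]\ge t\big),\tag{4}$$
*and likewise with $>t$ in both events. Moreover,*
$$\mathbb ET^2\le\mathbb E(T_s^+)^2\le\mathbb ET_s^2\le\mathbb ET_1^2.\tag{5}$$

*Proof.* Let $g_0$ be another independent standard Gaussian. The covariance of $v^THv+2|x||y|g_0$ exceeds that of $\Gamma$ by
$$4(|x||x'|-x\cdot x')(|y||y'|-y\cdot y')\ge0,$$
and the variances agree. Conditionally on $\mathcal F_{1-s}$, Slepian's lemma therefore shows that $\max_{\mathcal K}[f+v^THv+2\sqrt s|x||y|g_0]$ is stochastically dominated by $\max_{\mathcal K}[f+Y_s]$. Restricting to $g_0\ge0$ gives (4).

Now take $f=0$ and $\mathcal K=\{v^TDv=1,\ \ell\ge0\}$. At $g_0=0$ the first maximum equals $T$, because $v^THv$ is even. This maximum is convex in $g_0$, and it is nonnegative because $\mathcal K$ contains a vector with $y=0$. Jensen's inequality gives the first inequality in (5). The second is trivial. For the third, condition on $g,h$ and apply the same argument to $H_{1-s}$. ∎

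For a positive definite matrix $R$, put $X_s(R)=-R^{-1}-s\mathcal S(R)$. With $\varphi=(|y|g,|x|h)$, completing the square gives
$$\sqrt s\,\Gamma(v)\le v^TR^{-1}v+s\,\varphi^TR\varphi.\tag{6}$$
It follows that
$$v^TX_s(R)v+\sqrt s\,\Gamma(v)\le s\,\Xi(R)|v|^2,\tag{7}$$
where
$$\Xi(R)=|g^TR_{11}g-\operatorname{tr}R_{11}|+|h^TR_{22}h-\operatorname{tr}R_{22}|+|g^TR_{12}h|.$$
By the Hanson–Wright inequality [15],
$$\mathbb P(\Xi(R)>u)\le C\exp\big(-c\min\{u^2/\|R\|_F^2,\ u/\|R\|\}\big).\tag{8}$$
Finally, if $W$ has the law $\chi^2_m$ with real $m>0$, integration by parts gives
$$\mathbb E(W-m)f(W)=2\,\mathbb E\,Wf'(W).\tag{9}$$

## 3 Mathematical apparatus

### 3.1 The mean of the comparison process

For weights $w_i$, let $\zeta_A(w)$ be the root $\zeta>a_1$ of
$$\sum_i\frac{w_ia_i}{\zeta-a_i}=\alpha\beta,$$
and define $\zeta_B$ similarly. At unit weights, Lemma 1 gives
$$\zeta_A=1/\beta,\qquad\zeta_B=1/\alpha,\qquad\partial_1\log\zeta_A=\xi_1/\Omega,\qquad\partial_1\log\zeta_B=\eta_1/\Omega.\tag{10}$$

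**Lemma 3.** *We have $T_1^2\le\alpha\beta\,\zeta_A(g^2)\zeta_B(h^2)$, with squares taken entrywise. If $\ell(v)=x_1$ and $a_1=a_2$, the same bound holds for $(T_1^+)^2$ with $g_1^2$ replaced by $(g_1)_+^2$.*

*Proof.* Let $t=(\alpha\beta\zeta_A\zeta_B)^{1/2}$. Completing the square with coefficients $t(1/a_i-1/\zeta_A)$ gives
$$2|y|\,g\cdot x\le t\big(x^TA^{-1}x-|x|^2/\zeta_A+|y|^2/\zeta_B\big).$$
Adding the analogous bound for $h$ gives $\Gamma(v)\le t\,v^TDv$. When $x_1\ge0$, first use $g_1x_1\le(g_1)_+x_1$. ∎

The root is not concave in $w$, so Jensen's inequality does not bound its mean. The next two propositions take its place.

**Proposition 1.** *Suppose $a_1>a_i>0$ for $i>1$. Let $W_i\sim\chi^2_{m_i}$ be independent, with $m=m_1>1$, and put $\kappa=3/(4(m-1))$. Then $\zeta=\zeta_A$ is concave in $w_1$, and*
$$\mathbb E\,\zeta(W)\le\zeta(m_1+\kappa,m_2,m_3,\dots).$$

*Proof.* At a point $w$, define
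$$\phi_i=\frac{\zeta-a_1}{\zeta-a_i}\in(0,1],\qquad q_i=\frac{a_i\phi_i}{\sum_jw_ja_j\phi_j^2},\qquad n_i=w_iq_i\phi_i.$$
The $n_i$ sum to one. Let $r=\sum n_i\phi_i$ and $r_2=\sum n_i\phi_i^2\ge r^2$.

If increasing $w_i$ by $\varepsilon$ increases $\zeta$ by $(\zeta-a_1)z$, then $\varepsilon q_i=z(1+z\phi_i)\sum_jn_j/(1+z\phi_j)$. Inverting this series yields
$$\frac{\partial_i\zeta}{\zeta-a_1}=q_i,\qquad\frac{\partial_i^2\zeta}{\zeta-a_1}=2q_i^2(r-\phi_i),$$
$$\frac{\partial_i^3\zeta}{\zeta-a_1}=6q_i^3\big[2(\phi_i-r)^2-r_2+r\phi_i\big]\le6q_i^3(\phi_i-r)(2\phi_i-r).$$
Concavity in $w_1$ follows from $\phi_1=1$. We will also use $w_iq_i^2=n_iq_1a_i/a_1$ and $q_i\le\phi_iq_1$.

For $0\le\tau\le1$, set
$$w_i=(1-\tau)m_i+\tau W_i+\kappa(1-\tau^2)\mathbf 1_{i=1}.$$
For $\tau<1$ the derivatives above grow at most linearly in $W$, since $q_1\le1/w_1$. By (9),
$$\frac{d}{d\tau}\mathbb E\zeta=2\tau\,\mathbb E\Big[\sum_iW_i\partial_i^2\zeta-\kappa\,\partial_1\zeta\Big].$$
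Substitute $W_i=w_i-\kappa(1-\tau^2)\mathbf 1_{i=1}+(1-\tau)(W_i-m_i)$ and apply (9) again. The derivative becomes $2\tau\,\mathbb E[I_1+I_2+I_3-\kappa\partial_1\zeta]$, where
$$I_1=\sum_iw_i\partial_i^2\zeta,\qquad I_2=-\kappa(1-\tau^2)\partial_1^2\zeta,\qquad I_3=2(1-\tau)\sum_i\tau W_i\partial_i^3\zeta.$$
We bound these terms pointwise. Put $\iota=(1-\tau)mq_1$, so that $\iota\le n_1\le r$.

The term $I_1$ is a positive multiple of $\sum n_ia_i(r-\phi_i)$. Since $\phi_i$ increases with $a_i$, Chebyshev's sum inequality gives $I_1\le0$.

Next, $\iota(1-r)\le1/4$ gives
$$I_2=\frac{2\kappa(1+\tau)}m\,\iota(1-r)\,\partial_1\zeta\le\frac\kappa m\,\partial_1\zeta.$$

Finally, let $n_i'=n_i\tau W_i/w_i\le n_i$. Then $\sum n_i'\phi_i\le r-\iota$, and
$$I_3\le\frac{12}m\,\partial_1\zeta\cdot\iota\sum_in_i'\phi_i\big[(\phi_i-r)(2\phi_i-r)\big]_+.$$
Indices with $\phi_i>r$ contribute at most $(r-\iota)(1-r)(2-r)$ to the sum. For $\phi_i<r/2$, we have $\phi_i(r-2\phi_i)\le r^2/8$ and $r-\phi_i\le r(1-\phi_i)$, so these indices contribute at most $r^3(1-r)/8$. No other index contributes. Hence $\iota$ times the sum is at most
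$$\frac{r^2(1-r)(2-r)}4+\frac{r^4(1-r)}8=\frac{3r^2(1-r)+r^2(1-r)^3}8\le\frac18\Big(\frac49+\frac{108}{3125}\Big)<\frac1{16}.$$
Thus $I_1+I_2+I_3\le(\kappa+3/4)m^{-1}\partial_1\zeta=\kappa\,\partial_1\zeta$. So $\mathbb E\zeta$ is nonincreasing in $\tau$, and it is continuous at $\tau=1$ by dominated convergence. ∎

**Proposition 2.** *For every profile, $\mathbb ET_1^2\le1+C\sigma^2\delta$.*

*Proof.* Write $W_i=g_i^2$ and $\zeta_A(W)=(1+\varepsilon)/\beta$. By Lemma 3, independence and symmetry, it suffices to show $\mathbb E\varepsilon\le C\sigma^3/\Omega$. Put
$$d_i=1+\beta\xi_i,\qquad c_i(\varepsilon)=\frac{\xi_i}{1+\varepsilon d_i},\qquad f(\varepsilon)=\frac1{\sum_id_ic_i(\varepsilon)}.$$
The equation for the root is $\sum W_ic_i=\alpha$, or equivalently $\varepsilon=\sum(W_i-1)fc_i$. We have $(fc_i)'\le f'c_i$ and
$$\partial_i\varepsilon=\frac{c_i}{\sum_jW_jc_j^2d_j/\xi_j}\le\frac{c_i}{\beta\sum_jW_jc_j^2}.$$
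Therefore (9) gives $\mathbb E\varepsilon\le(2/\beta)\,\mathbb Ef'(\varepsilon)$.

The function $f$ is the reciprocal of a sum of reciprocals of positive affine functions, so it is concave. Also $f'=f^2\sum d_i^2c_i^2/\xi_i\le1/\xi_1$, because $d_ic_i/\xi_i$ is largest at $i=1$.

At $\varepsilon_0=-1/(2d_1)$ we have $\xi_i\le c_i\le2\xi_i$. Using $\sum d_i\xi_i=\Omega$ and (2), for $\varepsilon\ge\varepsilon_0$ we obtain
$$\frac2\beta f'(\varepsilon)\le\frac{8(\alpha+2\beta+\beta^2\sigma^3)}{\beta\Omega^2}\le\frac{24\sigma^3}\Omega.$$

Let $J=\Omega/d_1$. By (2), $J\ge1/\xi_1\ge1$. The event $\varepsilon<\varepsilon_0$ implies $\sum(W_i-1)c_i(\varepsilon_0)<-J/2$. Since $\mathbb Ee^{-u(W_i-1)}\le e^{u^2}$ for $u\ge0$, this has probability at most $e^{-J^2/64}$. Its contribution to the bound on $\mathbb E\varepsilon$ is at most
$$\frac{2e^{-J^2/64}}{\beta\xi_1}\le\frac{4J^2e^{-J^2/64}}\Omega\le\frac C{J^3\Omega}\le\frac{C\sigma^3}\Omega.\qquad∎$$

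### 3.2 Revealing most of the noise

We have $-D=X_1(R_0)$, $\operatorname{tr}\Pi_iR_0^2=1$ and $\operatorname{tr}R_0^3=\sigma^3$. We show that this structure persists until only a fraction of order $\sigma^2$ of the noise remains hidden. Below, $K_0$ is a large universal constant.

For $R\succ0$ write
$$U_{ij}=\operatorname{tr}\Pi_iR\Pi_jR,\qquad u_i=\operatorname{tr}\Pi_iR^2=U_{i1}+U_{i2}.$$
The matrix $(U_{ij})$ is a Gram matrix, so $U_{12}\le(u_1+u_2)/4$.

**Proposition 3.** *Let $K\ge K_0$ and $s=K\sigma^2\le1$. Outside an $\mathcal F_{1-s}$-event of probability $Ce^{-cK}$, there is an $\mathcal F_{1-s}$-measurable $R\succ0$ with*
$$\|H_{1-s}-D-X_s(R)\|\le\sigma,\qquad|su_i-1|\le\frac1{100K},\qquad\Big|\log\frac{s^3\operatorname{tr}R^3}{\sigma^3}\Big|\le1.$$

*Proof.* Starting from $R_0$, solve $d(R^{-1})=\mathcal S(R)\,d\tau-dH_\tau$. By Itô's formula and (3),
$$dR=R\,dH_\tau\,R+RR^{\rm off}R\,d\tau.$$
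Let $\mathsf m=(\operatorname{tr}R^3)^{1/3}$. By Hölder's inequality, the trace of a product of $j\ge3$ copies of $R$ and any number of projections is at most $\mathsf m^j$ in absolute value. Write $dM[q]$ for a martingale increment with quadratic variation $O(q)\,d\tau$. Another application of (3) gives
$$\begin{aligned}
d\operatorname{tr}\Pi_iR&=O(\mathsf m^3)\,d\tau+dM[\mathsf m^4],\\
du_1&=\big[u_1u_2+U_{12}(u_1-u_2)+O(\mathsf m^4)\big]d\tau+dM[\mathsf m^6],\\
d\operatorname{tr}R^3&=\big[3u_2\operatorname{tr}\Pi_1R^3+3u_1\operatorname{tr}\Pi_2R^3+O(\mathsf m^5)\big]d\tau+dM[\mathsf m^8],
\end{aligned}$$
and symmetrically for $u_2$.

Put $t=1-\tau$ and consider
$$P_i=t(tu_i-1),\qquad L=\log(t^3\mathsf m^3/\sigma^3),\qquad E=H_\tau-D-X_t(R).$$
All of these start at zero. Stop when $t=s$, when some $|P_i|=\sigma^2/100$, or when $|L|=1$. Until then $\mathsf m\le2\sigma/t$, so the solution exists and stays positive definite. Since $dE=t\,d\mathcal S(R)$, substitution gives
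$$\begin{aligned}
dP_1&=\big[(1-tU_{12})(P_2-P_1)/t+O(\sigma^4/t^2)\big]d\tau+dM[\sigma^6/t^2],\\
dL&=O(\sigma^2/t^2)\,d\tau+dM[\sigma^2/t^2],\\
dE&=O(\sigma^3/t^2)\,d\tau+dM[\sigma^4/t^2].
\end{aligned}$$
The last line refers to the two scalar coefficients of $E\in\operatorname{span}(\Pi_1,\Pi_2)$.

Divide $P_i$ by $\sigma^2$ and $E$ by $\sigma$. Each $O(\cdot)$ drift and each quadratic variation then integrates to at most $C\int_s^1\sigma^2t^{-2}dt\le C/K$. By the exponential martingale inequality, outside probability $Ce^{-cK}$, the integrated error and martingale terms in each equation together stay below $10^{-3}$.

The remaining drift cancels in $P_1+P_2$. In $P_1-P_2$ it is a linear restoring force, since $tU_{12}\le1$, so it at most doubles the supremum of the forcing. Hence $|P_i|\le3\cdot10^{-3}\sigma^2$, $|L|\le10^{-3}$ and $\|E\|\le\sigma$. In particular, the process stops at $t=s$. ∎

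The matrix $R$ of Proposition 3 satisfies
$$\|R\|\le2/(K\sigma),\qquad\|R\|_F^2\le3/s,\qquad sU_{ii}\ge1/3.\tag{11}$$

### 3.3 The upper bound

**Proposition 4.** *Let $K\ge K_0$ and $s=\min(K\sigma^2,1)$. With probability at least $1-Ce^{-cK}$,*
$$Y_s(v)-v^TDv\le2K\sigma\min(|x|^2,|y|^2)\quad\text{for all }v.$$
*On this event, $T_s\le1+2K\delta$.*

*Proof.* The last claim follows from $v^TDv\ge\beta|x|^2+\alpha|y|^2$. By symmetry, it suffices to prove the bound with $|x|^2$ in place of the minimum. Put $u=K\sigma$.

Suppose first that $K\sigma^2\le1$. Take $R$ from Proposition 3 and let $R'=(R^{-1}+u\Pi_1)^{-1}\preceq R$. By the Schur complement formula, $R'_{11}=R_{11}(I+uR_{11})^{-1}$. So (11) gives $s\operatorname{tr}(R_{11}-R_{11}')\ge u/9$, and therefore
$$X_s(R)\preceq X_s(R')+u\Pi_1-(u/9)\Pi_2.$$
By (8) and (11), $\sigma+s\Xi(R')\le u/9$ outside probability $Ce^{-cK}$. The claim now follows from (7).

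Suppose next that $K\sigma^2>1$. Applying (6) to $(R_0^{-1}+u\Pi_1)^{-1}$ gives
$$\Gamma(v)-v^TDv\le|x|^2\Big(u+\sum_j(h_j^2-1)\eta_j\Big)+|y|^2\Big(\sum_i\frac{g_i^2\xi_i}{1+u\xi_i}-\alpha\Big).$$
By (8), the first bracket exceeds $2u$ with probability at most $Ce^{-cK}$. By Chernoff's bound with exponent $u/2$, the second is positive with probability at most
$$\prod_i(1+u\xi_i)^{1/2}e^{-u\xi_i/2}\le\exp\Big(-\frac{u^2}{4(1+u\sigma)}\Big)\le e^{-K/8}.\qquad∎$$

### 3.4 The lower bound

Call $R\succ0$ *critical at $s$* if there are $\mu_1,\mu_2\ge1/3$ with $\mu_1+\mu_2=1$ such that, for $M=\mu_1\Pi_1+\mu_2\Pi_2$, the matrix $\rho=sRMR$ satisfies
$$\operatorname{tr}\rho_{11}=\mu_2,\qquad\operatorname{tr}\rho_{22}=\mu_1.$$

**Lemma 4.** *If $R$ is critical at $s$, then for every symmetric $V$,*
$$\mathbb E\,\lambda_{\max}\big(X_s(R)+V+\sqrt sH\big)\ge\operatorname{tr}\rho V-18\sqrt s.$$

*Proof.* For symmetric $X$ and $t>0$, define
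$$\Phi(X,t)=\min_{p,q}\big\{\mu_2p+\mu_1q+t\operatorname{tr}M\tilde R\ :\ \tilde R=(p\Pi_1+q\Pi_2-X)^{-1}\succ0\big\}.$$
The objective is jointly convex in $(p,q,X)$. As a function of $(p,q)$, it has positive definite Hessian and diverges at the boundary and at infinity. So $\Phi$ is smooth, and it is convex in $X$.

Stationarity says exactly that $\tilde R$ is critical at $t$ with this $M$. The gradient of $\Phi$ in $X$ is $\tilde\rho=t\tilde RM\tilde R$, and $\partial_t\Phi=\operatorname{tr}M\tilde R$. Since $\operatorname{tr}\tilde\rho=1$, we have $\|\tilde R\|\le\sqrt{3/t}$. At $(X_s(R),s)$ the minimizer is $\tilde R=R$ and the value is zero. By convexity,
$$\Phi(X_s(R)+V,s)\ge\operatorname{tr}\rho V.$$

Give the symmetric matrices the inner product $\langle Q,Q'\rangle=\operatorname{tr}\tilde\rho Q\tilde RQ'$. Half the second derivative of $\Phi$ in the direction $H$ is the squared distance from $H$ to $\operatorname{span}(\Pi_1,\Pi_2)$. By (3),
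$$\mathbb E\langle H,H\rangle=\operatorname{tr}M\tilde R+\operatorname{tr}\tilde\rho\tilde R^{\rm off}\ge\partial_t\Phi-\|\tilde R\|.$$
For a unit vector $Q$, (3) also gives $\mathbb E\langle H,Q\rangle^2\le2\|\tilde RQ\tilde\rho\|_F^2\le2\|\tilde R\|$. The projection onto the two-dimensional span therefore costs at most $4\|\tilde R\|$.

By Itô's formula, $\Phi(X+H_\tau,s-\tau)$ has drift at least $-5\sqrt{3/(s-\tau)}$, whose integral exceeds $-18\sqrt s$. Finally, the choice $p=q=\lambda_{\max}(X)+\sqrt t$ gives $\Phi(X,t)\le\lambda_{\max}(X)+\sqrt t(1+k+l)$. Let $\tau\uparrow s$. ∎

**Proposition 5.** *Let $K\ge K_0$ and $s=\min(K\sigma^2,1)$. There is an $\mathcal F_{1-s}$-measurable $\rho\succeq0$ with $\operatorname{tr}\rho_{ii}\ge1/3$ and $\|\rho\|\ge cK^{-3}$ such that, for each $\mathcal F_{1-s}$-measurable symmetric $V$,*
$$\mathbb P\big(\lambda_{\max}(H-D+V)<\operatorname{tr}\rho V-CK\sigma\big)\le Ce^{-cK}.$$

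*Proof.* We first find a critical $R'$ with $\|H_{1-s}-D-X_s(R')\|\le CK\sigma$.

If $s=1$, take $R'=R_0$ and $\rho=R_0^2/2$. By (2), $\|\rho\|\ge\sigma^6/8\ge K^{-3}/8$.

Otherwise take $R$ from Proposition 3. On its exceptional event, choose any $\rho$ with the stated trace and norm bounds. Consider $R(z)=(R^{-1}+zI)^{-1}$ for $|z|\le z_0=K\sigma/4$. It has the same eigenvectors as $R$, and by (11) its eigenvalues are between $2/3$ and $2$ times those of $R$.

Put $\varepsilon_i(z)=su_i(R(z))-1$. We have
$$\varepsilon_i'=-2s\operatorname{tr}\Pi_iR(z)^3,\qquad \frac1{4eK}\le sz_0\operatorname{tr}R^3\le\frac e{4K}.$$
Hence $\varepsilon_i=O(1/K)$ throughout. Moreover, $(\varepsilon_1+\varepsilon_2)/2$ is above $1/(100K)$ at $-z_0$ and below $-1/(100K)$ at $z_0$.

For the matrix $R(z)$, we have $s(U_{11}-U_{22})=\varepsilon_1-\varepsilon_2$ and $sU_{ii}\ge1/3$. Therefore
$$s\big(U_{12}+\sqrt{U_{11}U_{22}}\big)=1+\frac{\varepsilon_1+\varepsilon_2}2+O(K^{-2}).$$
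The left side thus equals $1$ at some $z$. There $R'=R(z)$ is critical, with $\mu_1/\mu_2=\sqrt{U_{22}/U_{11}}=1+O(1/K)$. Also
$$\|X_s(R')-X_s(R)\|\le|z|(1+s\operatorname{tr}RR')\le CK\sigma,\qquad\|\rho\|\ge\frac s3\Big(\frac{\operatorname{tr}R'^3}{\operatorname{tr}R'^2}\Big)^2\ge cK^{-3}.$$

Now apply Lemma 4 conditionally on $\mathcal F_{1-s}$. The top eigenvalue is a $\sqrt s$-Lipschitz function of the remaining standardized noise. So it falls more than $K\sigma$ below its conditional mean with probability at most $e^{-K/2}$. ∎

### 3.5 The gain from half of the sphere

**Proposition 6.** *For every profile, $\mathbb ET^2\le\mathbb ET_1^2-c\delta$.*

*Proof.* Fix a universal $K\ge K_0$ for which the failure probabilities in Propositions 4 and 5 are below $1/100$. Let $s$ and $\rho$ be as there.

One diagonal block of $\rho$ has norm at least $\|\rho\|/2$. We describe the case where it is $\rho_{11}$. On the complementary $\mathcal F_{1-s}$-event, exchange the roles of the two blocks. Let $\theta$ be a unit top eigenvector of $\rho_{11}$, and put
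$$\ell(v)=|y|\,\theta\cdot x,\qquad X=H-D.$$

*Step 1: a near-maximizer away from $\ell=0$.* By (4) and Proposition 4, $X\preceq K\sigma I$ with probability at least $0.98$.

Apply Proposition 5 to $V=\Theta\sigma\,\theta\theta^T$ and to $V=\Theta\sigma\Pi_2$. In both cases $\operatorname{tr}\rho V\ge c\Theta\sigma$. For a large constant $\Theta$, a unit top eigenvector $v$ of $X+V$ then satisfies
$$v^TVv\ge\lambda_{\max}(X+V)-K\sigma\ge c\Theta\sigma/2,\qquad v^TXv\ge-\Theta\sigma.$$
This gives unit vectors $v',v''$ with $|\theta\cdot x'|\ge c_1$ and $|y''|\ge c_1$, for a constant $c_1\le1$.

Take $v=v'\pm(c_1/2)v''$, choosing the sign so that $|y|\ge c_1^2/2$. Then $|\theta\cdot x|\ge c_1/2$ and $1/2\le|v|\le3/2$. The triangle inequality for the positive semidefinite form $K\sigma I-X$ gives $v^TXv\ge-C\sigma$. After normalizing $v$ and possibly replacing it by $-v$, we have $|v|=1$, $\ell(v)\le-c_2$ and $v^TXv\ge-C_1\sigma$.

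Next apply (4), (7) and (8) with $s=1$ and $R=2R_0$. With probability at least $0.99$,
$$H\preceq\tfrac12R_0^{-1}+2\mathcal S(R_0)+CI\preceq\tfrac12D+C\Omega I.$$
Together with $v^THv\ge v^TDv-C_1\sigma$, this forces $v^TDv\le C_2\Omega$.

Define the $\mathcal F_{1-s}$-measurable set
$$\mathcal K=\{v:\ |v|=1,\ \ell(v)\le-c_2,\ v^TDv\le C_2\Omega\}.$$
We have shown that $\max_{\mathcal K}v^TXv\ge-C_1\sigma$ with probability at least $0.95$. By (4) and Proposition 4, with probability at least $0.4$ we have both
$$\max_{\mathcal K}\,[Y_s(v)-v^TDv]\ge-C_1\sigma\quad\text{and}\quad T_s\le1+2K\delta.\tag{12}$$

*Step 2: separating the two halves.* Replace $g$ by $g-\Lambda\theta$. This changes $Y_s(v)$ by $-2\sqrt s\,\Lambda\ell(v)$. So $Y_s$ does not increase on $\{\ell\ge0\}$. Since $2\sqrt s\ge\sigma$, it increases by at least $c_2\Lambda\sigma$ on $\mathcal K$.

Choose the constant $\Lambda$ so that $c_2\Lambda-C_1\ge(2K+1)C_2$. Whenever (12) holds, the shifted variables lie in the event
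$$\mathcal E=\{T_s^+\le1+2K\delta,\ \ T_s\ge1+(2K+1)\delta\}.$$
The density of the shifted law has second moment $e^{\Lambda^2}$. By Cauchy–Schwarz, $\mathbb P(\mathcal E)\ge0.16\,e^{-\Lambda^2}$ under the original law.

The difference $T_s^2-(T_s^+)^2$ is always nonnegative, and it is at least $2\delta$ on $\mathcal E$. The proposition now follows from (5). ∎

## 4 Solution of the problems

### 4.1 Proofs of the theorems

*Proof of Theorem 1.* By symmetry, assume $\xi_1\ge\eta_1$. By (5) and Lemma 3,
$$\mathbb ET^2\le\alpha\beta\;\mathbb E\zeta_A\big((g_1)_+^2,g_2^2,\dots,g_k^2\big)\;\mathbb E\zeta_B(h^2).$$
In each root, merge the weights attached to the top eigenvalue.

If $U\sim\mathrm{Beta}(1/4,1/4)$ is independent of $g$, then $Ug_1^2\sim\chi^2_{1/2}$ and $\mathbb EU=1/2$. For concave $f$, it follows that
$$\mathbb Ef\big((g_1)_+^2\big)=\tfrac12f(0)+\tfrac12\mathbb Ef(g_1^2)\le\mathbb Ef(Ug_1^2).$$
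So we may replace the top weight in $\zeta_A$ by a $\chi^2$ variable with half a degree of freedom fewer than the multiplicity of $a_1$.

Proposition 1 now applies, with $\kappa\le3/14$ for $A$ and $\kappa\le3/16$ for $B$. By concavity in the top weight and (10),
$$\mathbb ET^2\le\Big(1-\Big(\frac12-\frac3{14}\Big)\frac{\xi_1}\Omega\Big)\Big(1+\frac3{16}\frac{\eta_1}\Omega\Big)\le1-\frac{11}{112}\frac{\xi_1}\Omega\le1-\frac{\xi_1}{11\,\Omega}.\qquad∎$$

*Proof of Theorem 2.* Let $K\ge K_0$. Proposition 4 and (4) give $\mathbb P(T>1+2K\delta)\le Ce^{-cK}$.

For the lower tail, apply Proposition 5 with $V=C'K\delta D$. Since $D\succeq\beta\Pi_1+\alpha\Pi_2$, we have $\operatorname{tr}\rho V\ge C'K\sigma/3$. For a large constant $C'$, it follows that $\lambda_{\max}(H-D+V)>0$ outside probability $Ce^{-cK}$. This means $T>1-C'K\delta$.

Adjusting the constants gives the tail bound for all $K>0$. The moment bound follows because $\delta\le1$. ∎

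*Proof of Theorem 3.* The upper bounds follow from Theorem 2. Propositions 2 and 6 give
$$\operatorname{bias}=1-\mathbb ET^2\ge(c-C\sigma^2)\delta.$$
This is at least $c\delta/2$ when $\sigma$ is below a universal $\sigma_0$. If $\sigma>\sigma_0$ and Theorem 1 applies, then (2) gives $\operatorname{bias}\ge\sigma^3/(22\Omega)\ge\sigma_0^2\delta/22$. ∎

### 4.2 Complex noise

**Proposition 7.** *If $Z$ is standard complex Gaussian, then $\mathbb E\hat\lambda\le\lambda^*$ for all $k,l,A,B$.*

*Proof.* Put $p=\alpha\beta-1\ge0$. For $M\succeq0$, let $m_p(M)=\mathbb E(z^*Mz)^p$, where $z$ is a standard complex Gaussian vector. The variable $z^*Mz$ is a weighted sum of independent unit exponentials. If $E$ is a unit exponential independent of $S\ge0$, then
$$\mathbb E(S+aE)^{p+1}=\mathbb ES^{p+1}+(p+1)a\,\mathbb E(S+aE)^p.\tag{13}$$
In particular, $m_{p+1}(M)\ge(p+1)\|M\|\,m_p(M)$.

Let $M=A^{1/2}ZBZ^*A^{1/2}$. Conditioning on $z$ gives $\mathbb E\,m_p(M)=m_p(A)m_p(B)$. By the Gaussian correlation inequality [14], nondecreasing functions of two seminorms of $Z$ are nonnegatively correlated. Applying this to $\|M\|$ and $(z^*Mz)^p$ for each $z$ gives
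$$\mathbb E\|M\|\le(p+1)\,r_Ar_B,\qquad r_A=\frac{m_{p+1}(A)}{(p+1)m_p(A)},$$
with $r_B$ defined in the same way.

The density of $S=z^*Az$ is log-concave, so the likelihood ratio of $S+a_iE$ to $S$ is increasing. Hence $\mathbb E(S+a_iE)^{p+1}\ge(p+1)r_A\,\mathbb E(S+a_iE)^p$. By (13),
$$m_{p+1}(A)\ge(p+1)(r_A-a_i)\,\mathbb E(S+a_iE)^p.$$
Size biasing gives $m_{p+1}(A)=\sum_ia_i\mathbb E(S+a_iE)^p$. So either $r_A\le a_1$ or $\alpha\beta\le\sum_ia_i/(r_A-a_i)$. In both cases $r_A\le1/\beta$, by (10). Similarly $r_B\le1/\alpha$, and therefore $\mathbb E\|M\|\le1$. ∎

## 5 Numerical results

We ran no new simulations. The experiment in [12, Section 5.3] has $l=2k$, with both spectra divided equally between $2$ and $3$. Solving the equations of Lemma 1 for this profile gives $\delta\approx0.877\,l^{-2/3}$. The table compares this with the published values.

| $k$ | reported bias | bias$/\delta$ | reported mean absolute error | error$/\delta$ |
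|---|---|---|---|---|
| 32 | 7.72e-02 | 1.41 | 8.73e-02 | 1.59 |
| 128 | 2.93e-02 | 1.35 | 3.39e-02 | 1.56 |
| 512 | 1.13e-02 | 1.31 | 1.32e-02 | 1.53 |
| 2048 | 4.32e-03 | 1.26 | 5.12e-03 | 1.49 |

Theorems 1 and 3 apply to every row. The ratios are of order one, and bias$/\delta$ is consistent with convergence to $1.21$, the magnitude of the Tracy–Widom mean.

## 6 Conclusion

For Gaussian noise with a separable variance profile, one computable number $\delta$ bounds the relative distance from the top eigenvalue to the SSDT at every size. The threshold exceeds the mean by an amount of this same order whenever both top variances occur at least five times, or $\sigma$ is small. We have not optimized the universal constants. The sign of the bias for the remaining real profiles is open.
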